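\documentclass[12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator{\AM}{AM}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title[Counting incentive compatible outcome functions]{Generic finite type spaces have few incentive compatible outcome functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We estimate the number of deterministic, dominant strategy incentive compatible outcome functions on a finite type space in tropically general position. For a fixed number $m\ge2$ of outcomes and $n\ge2$ players with $r\ge2$ types each, its logarithm has order $r^{n-1}/\sqrt n$, uniformly in $n$, $r$ and the type space. We also find the order when the players have different numbers of types. When $m$ may grow, the logarithm is at most $O(\sqrt n)$ times its value on a single-crossing type space, and the factor $\sqrt n$ is best possible. For two players, single-crossing type spaces give MacMahon's number of boxed plane partitions. We show that other generic type spaces can exceed this number exponentially when $m$ is large and even.
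\end{abstract}

\maketitle

\section{Introduction}

A mechanism collects the private valuations of several players and selects an outcome and payments. It is incentive compatible (IC) if no player can gain by lying, whatever the others report. Roberts' Theorem \cite{Rob} says that this requirement is very restrictive when all valuations are possible: an IC outcome function with at least three values maximizes an affine combination of the valuations. On finite type spaces there are many other IC outcome functions, and no general classification is known. This paper asks how many there are.

We consider deterministic mechanisms with quasi-linear utilities, $m\ge2$ outcomes and $n\ge2$ players. Player $i$ has a type space $\T^i$ of $r_i$ vectors in $\R^m$, the rows of her type matrix. We number the players so that $r_1\ge\dots\ge r_n\ge2$. Let $\IC(\T)$ be the set of IC outcome functions on $\T=\T^1\times\dots\times\T^n$, and let $\AM(\T)$ be the subset of affine maximizers. We call $\T$ \emph{generic} if, in every square submatrix of every type matrix, exactly one permutation attains the max-plus tropical determinant. This excludes only finitely many hyperplanes in the space of type matrices.

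For one player the count is known. Building on tropical convexity \cite{DS}, Crowell and Tran \cite{CT} showed that every generic type space with $r$ types has exactly $\binom{r+m-1}{m-1}$ IC outcome functions. For several players, Lin and Tran \cite{LT} set out to compare $\IC(\T)$ with $\AM(\T)$, and measured the gap by perturbing the type space. They proved that any two-player IC outcome function becomes an affine maximizer once $\T^2$ is suitably replaced. Their proof records the prices that the first player faces for each type of the second. Read as a count, the same description gives
\begin{equation}\label{eqn:menu}
|\IC(\T)|\le\binom{r_1+m-1}{m-1}^{r_2\cdots r_n}
\end{equation}
for generic $\T$. We know of no better general bound in the literature for $m\ge3$. If all $r_i=r$ and $m$ is fixed, the logarithm of \eqref{eqn:menu} has order $r^{n-1}\log r$. However, \eqref{eqn:menu} uses the incentives of only one player. Our main result shows that the other players' incentives reduce the logarithm by a factor of order $\sqrt n\log r$.

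Let $P_k$ be the number of order-preserving maps $[r_1]\times\dots\times[r_n]\to[k]$. Thus $P_2$ is the Dedekind number of the grid. Put
\[
V=r_1\cdots r_n,\qquad \sigma=\sqrt{r_2^2+\dots+r_n^2},\qquad
\Phi=\frac V{r_1}\log\Big(1+\frac{r_1}\sigma\Big).
\]

\begin{theorem}[Fixed number of outcomes]\label{thm:main}
There is a constant $C_m$, depending only on $m$ and bounded by a polynomial in $m$, such that every generic type space satisfies
\[
\tfrac16\Phi\le\log P_2\le\log|\IC(\T)|\le C_m\Phi .
\]
In particular $P_2\le|\IC(\T)|\le P_2^{6C_m}$. If all $r_i=r$, then $\log|\IC(\T)|=\Theta_m(r^{n-1}/\sqrt n)$, uniformly in $n$, $r$ and $\T$.
\end{theorem}

When $m=2$ we have $|\IC(\T)|=P_2$, and estimating this number is Dedekind's problem. Kleitman \cite{Kle} found the asymptotics of $\log P_2$ for the cube. For the grid $[r]^n$, Moshkovitz and Shapira \cite{MS} proved $\log_2P_2\le2r^{n-1}$. After work in \cite{PZ,PST}, Falgas-Ravry, R\"aty and Tomon \cite{FRT} obtained the order $r^{n-1}/\sqrt n$ uniformly in $r$, with the sharp constant as $n\to\infty$. See \cite{Anti,Flux} for recent refinements. For $m=2$ and equal sides, these results are more precise than ours. The contribution of Theorem \ref{thm:main} is to treat every $m$. For $m\ge3$, each pair of outcomes orders a player's types in its own way. In general there is then no single partial order to which chain decompositions or antichain estimates could be applied.

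When $m$ grows, the natural benchmark is a \emph{single-crossing} type space, in which higher types gain more from higher outcomes. Such a space has exactly $P_m$ IC outcome functions. For $n=2$, this is MacMahon's number of plane partitions in an $r_1\times r_2\times(m-1)$ box.

\begin{theorem}[Any number of outcomes]\label{thm:all}
Every generic type space satisfies
\[
\log|\IC(\T)|\le2(m-1)(r_1+r_2)\,r_3\cdots r_n
\qquad\text{and}\qquad |\IC(\T)|\le P_m^{\,90\sqrt n}.
\]
\end{theorem}

Thus a two-player IC outcome function on a known generic type space can be described with $O(m)$ bits per type. One might hope that single-crossing spaces are exactly extremal, so that $|\IC(\T)|\le P_m$. This holds for two players if one of them is single-crossing (Proposition \ref{prop:sort}). It is false in general.

\begin{theorem}\label{thm:counter}
The exponent in Theorem \ref{thm:all} has the optimal order in $n$, and it cannot be replaced by $1$ even for two players.
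\begin{enumerate}
\item[(i)] Let $n\ge2$, $k=\lceil\sqrt n\rceil$ and $m\ge4k^n$, and let $r\ge km$ be a multiple of $k$. Some generic type space with $r$ types per player has $\log|\IC(\T)|\ge mr^{n-1}/9$. It satisfies $|\IC(\T)|\ge P_m^{\,c\sqrt n}$, where $c>0$ is an absolute constant.
\item[(ii)] For every $\varepsilon>0$ and every sufficiently large even $m$, there are arbitrarily large generic two-player type spaces with
\[
|\IC(\T)|\ge2^{(m-\varepsilon)(r_1+r_2)},\qquad\text{whereas}\qquad P_m\le2^{(m-1)(r_1+r_2)}.
\]
\end{enumerate}
\end{theorem}

Genericity cannot be dropped, even for one player. Let $m=3$, let $\T^1$ be generic with $r$ types, and let $\T^2$ consist of the vectors $(0,0,j)$ for $j\in[r]$. The second player is indifferent between outcomes $1$ and $2$, so there are $(r+1)^r$ IC outcome functions with values in $\{1,2\}$.

Our count also gives a numerical form of the comparison in \cite{LT}.

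\begin{corollary}\label{cor:am}
Fix $n,m\ge2$. Suppose that each player has $r$ types, and that the entries of all the type matrices are jointly algebraically independent over $\mathbb Q$. Then $|\AM(\T)|/|\IC(\T)|=\exp(-\Theta(r^{n-1}))$ as $r\to\infty$.
\end{corollary}

The upper bounds rest on a local property of generic tropical hyperplane arrangements: the number of covectors within a given Hamming distance of one covector is bounded independently of the number of hyperplanes. A random sample of a player's types therefore almost determines what all her types receive, in the spirit of \cite{CS}. We combine this with the random-order entropy method of Radhakrishnan \cite{Rad}, in the form used by Linial and Luria \cite{LL}. The factor $1/\sqrt n$ comes from a bound on the players' influences. Entropy was applied to Dedekind's problem by Pippenger \cite{Pip} and Kahn \cite{Kahn}, and cutting a grid into rectangles appears in \cite{MS,FRT}. Theorem \ref{thm:counter}(ii) uses the pigeonhole argument of discrepancy theory \cite{Beck} and a count over random graph covers, as in \cite{Von}. The different problem of counting the combinatorial types of tropical configurations themselves is studied in \cite{ACGG}.

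Section \ref{sec:background} fixes definitions and gives an example. Section \ref{sec:tools} develops the counting tools, Section \ref{sec:proofs} proves the results above, and Section \ref{sec:summary} lists what remains open.

\vskip12pt\noindent
\textbf{Notation.} We write $[k]=\{1,\dots,k\}$. Logarithms are natural unless a base is shown, and $H$ denotes Shannon entropy. A \emph{line} in a product set is obtained by fixing all coordinates but one. A \emph{level} of a grid is the set of its points with a given coordinate sum.

\section{Background}\label{sec:background}

\subsection{Background on mechanism design}
For a single player, a map $c:\T\to[m]$ is IC if there is a price vector $p\in\R^m$ such that
\begin{equation}\label{eqn:ic}
t_{c(t)}-p_{c(t)}\ge t_a-p_a\qquad\text{for all }t\in\T,\ a\in[m].
\end{equation}
These maps are the \emph{covectors} of the tropical hyperplane arrangement of $\T$. For several players, $g:\T\to[m]$ is IC exactly when its restriction to each line is a covector of the corresponding player. It is an affine maximizer if there are $\alpha_1,\dots,\alpha_n>0$ and $z\in\R^m$ such that $g(t^1,\dots,t^n)$ always maximizes $\sum_i\alpha_it^i_a-z_a$ over $a\in[m]$. See \cite[\S\S2--3]{LT} for these formulations. Both incentive compatibility and genericity are preserved when we delete types or fix the types of some players.

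Call $g$ \emph{strictly} IC if, on each line, the prices can be chosen so that \eqref{eqn:ic} is strict for $a\ne c(t)$. This is an open condition on the type matrices, and generic matrices are dense. Since there are only finitely many outcome functions, we obtain the following.

\begin{lemma}\label{lem:perturb}
If a type space has $N$ strictly IC outcome functions, then some generic type space with the same $m,r_1,\dots,r_n$ has at least $N$ IC outcome functions.
\end{lemma}

\subsection{Single-crossing type spaces and partitions}
A player is \emph{single-crossing} if her types can be ordered so that $t'_a-t_a$ is strictly increasing in $a$ whenever $t$ precedes $t'$. Her type matrix is then generic, since removing an inversion strictly increases the weight of a permutation. A multi-player type space is single-crossing if all its players are.

\begin{lemma}\label{lem:sc}
The covectors of a single-crossing player are the weakly increasing maps, and they are all strictly IC. Hence a single-crossing type space has $P_m$ IC outcome functions.
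\end{lemma}

\begin{proof}
For any covector $c$ of any player, adding two instances of \eqref{eqn:ic} gives
\begin{equation}\label{eqn:wmon}
(t'-t)_{c(t')}\ge(t'-t)_{c(t)} .
\end{equation}
So the covectors of a single-crossing player are weakly increasing. Conversely, let $c$ be weakly increasing. The number $t_a-t_{a-1}$ increases strictly along the types. We may therefore choose $p_a-p_{a-1}$ to be smaller than it when $c(t)\ge a$, and larger than it when $c(t)<a$. Then $t_a-p_a$ increases strictly up to $a=c(t)$ and decreases strictly afterwards.
\end{proof}

\begin{example}[The count depends on the type space]
Let $m=3$ and $\T^1=((0,0,0),(0,1,2))$. By Lemma \ref{lem:sc}, $\IC(\T^1\times\T^1)$ consists of the $20$ matrices in $[3]^{2\times2}$ with weakly increasing rows and columns. Now let $\T^2=((0,0,0),(1,0,2))$. A matrix lies in $\IC(\T^1\times\T^2)$ if its columns are weakly increasing for the order $1<2<3$ and its rows are weakly increasing for the order $2<1<3$. There are $9$, $9$ and $1$ such matrices with top left entry $1$, $2$ and $3$ respectively, for a total of $19$. Both type spaces are generic.
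\end{example}

An order-preserving map to $[m]$ is determined by its $m-1$ nontrivial superlevel sets, so
\begin{equation}\label{eqn:PmP2}
P_m\le P_2^{\,m-1}.
\end{equation}
Also, $P_m$ is the number of down-sets in $[r_1]\times\dots\times[r_n]\times[m-1]$. To bound it from below we use two standard facts about a grid with sides $b_1,\dots,b_d$.
\begin{enumerate}
\item[(A)] Put $s=(\sum b_i^2)^{1/2}$. Some $\lceil s\rceil$ consecutive levels contain at least $2/3$ of the points. Indeed, the coordinate sum has variance at most $s^2/12$. By Chebyshev's inequality, it differs from its mean by less than $s/2$ with probability at least $2/3$.
\item[(B)] Mark some levels and fix an integer $q\ge1$. On the $j$-th marked level, assign arbitrary values in $\{(j-1)q,\dots,jq\}$. On any other level, assign $q$ times the number of marked levels below it. The resulting map is order-preserving.
\end{enumerate}

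\begin{lemma}\label{lem:box}
Let $d\ge2$ and $a_1\ge\dots\ge a_d\ge1$, and put $s=(a_2^2+\dots+a_d^2)^{1/2}$. The logarithm of the number of down-sets in $[a_1]\times\dots\times[a_d]$ is at least $\frac16a_2\cdots a_d\log(1+a_1/s)$.
\end{lemma}

\begin{proof}
Down-sets are equinumerous with order-preserving maps from $G=[a_2]\times\dots\times[a_d]$ to $\{0,\dots,a_1\}$. Take the $L=\lceil s\rceil\le2s$ levels of $G$ given by (A). If $a_1\ge L$, mark them all and apply (B) with $q=\lfloor a_1/L\rfloor\ge a_1/(4s)$. If $a_1<L$, mark the $a_1$ largest of them and take $q=1$. The logarithm of the number of maps is at least $\frac23|G|\log(1+q)$ in the first case, and at least $\frac23|G|(a_1/L)\log2$ in the second. Both are at least $\frac23|G|\log(1+a_1/(4s))$. Finally, $\log(1+x/4)\ge\frac14\log(1+x)$ for $x\ge0$.
\end{proof}

\section{Type spaces and the entropy of outcome functions}\label{sec:tools}

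All type spaces in this section are generic.

\subsection{Single-player case}
Let $\T$ have $r$ types. For outcomes $a\ne b$, put
\[
U_{ab}(t)=\{t'\in\T:\ t'_a-t'_b\ge t_a-t_b\}.
\]
By genericity of the $2\times2$ submatrices, the numbers $t_a-t_b$ for $t\in\T$ are distinct. So $|U_{ab}(t)|$ takes each value in $[r]$ exactly once.

\begin{lemma}\label{lem:basic}
Let $c\in\IC(\T)$.
\begin{enumerate}
\item[(i)] If $c(t)=a\ne b$, then $c(t')\ne b$ for all $t'\in U_{ab}(t)$.
\item[(ii)] The covector $c$ is determined by $\nu(c)=(|c^{-1}(1)|,\dots,|c^{-1}(m)|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $t'\in U_{ab}(t)$ and $c(t')=b$, then $t'\ne t$, and \eqref{eqn:wmon} forces $t'_a-t'_b=t_a-t_b$. This is impossible, which proves (i).

Suppose $\nu(c)=\nu(c')$ for covectors $c\ne c'$. Draw an arc $c(t)\to c'(t)$ for each type at which they differ. In-degrees equal out-degrees, so there is a simple directed cycle. The maps $c$ and $c'$ give two different bijections from the types on this cycle to the outcomes on it. Summing \eqref{eqn:ic} shows that each has maximum weight among all such bijections. This contradicts genericity.
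\end{proof}

Both parts are standard, and (ii) gives \eqref{eqn:menu}. We need a local version of this count. For $0<\theta\le1$, let
\[
\varphi(\theta)=\log\frac{1+\sqrt{1-\theta}}{1-\sqrt{1-\theta}}.
\]
Then $\varphi(\theta)\le\log(4/\theta)$ and $\int_0^1\varphi(\theta)\,d\theta=4\int_0^1u\operatorname{artanh}u\,du=2$.

\begin{lemma}\label{lem:sample}
Let $c$ be a random covector with any distribution. Let $R\subseteq\T$ be independent of $c$ and contain each type independently with probability $\theta$. Then
\[
H(c\mid R,\ c|_R)\le(m-1)\varphi(\theta).
\]
\end{lemma}

\begin{proof}
Fix $c$. A covector $c'$ at Hamming distance $d$ from $c$ agrees with $c$ on $R$ with probability $(1-\theta)^d$, and $\|\nu(c')-\nu(c)\|_1\le2d$. By Lemma \ref{lem:basic}(ii), the first $m-1$ coordinates of $\nu(c')-\nu(c)$ determine $c'$. So the expected number of covectors that agree with $c$ on $R$ is at most
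\[
\sum_{v\in\Z^{m-1}}(1-\theta)^{\|v\|_1/2}=e^{(m-1)\varphi(\theta)}.
\]
The conditional entropy is at most the expected logarithm of the number of agreeing covectors. Jensen's inequality finishes the proof.
\end{proof}

\subsection{Multi-player case}

\begin{proposition}\label{prop:two}
For two players, $\log|\IC(\T)|\le2(m-1)(r_1+r_2)$.
\end{proposition}

\begin{proof}
Let $g$ be uniform in $\IC(\T)$. Give each of the $r_1+r_2$ lines an independent uniform time in $[0,1]$, and reveal $g$ line by line in order of time. For each choice of times, the chain rule gives
\[
H(g)=\sum_\ell H\big(g|_\ell\ \big|\ g\text{ on the lines before }\ell\big).
\]
Given that $\ell$ has time $\theta$, each line crossing $\ell$ precedes it independently with probability $\theta$. So the points of $\ell$ already revealed form a sample as in Lemma \ref{lem:sample}. Conditioning only on these points can only increase entropy. Averaged over the times, each summand is therefore at most $(m-1)\int_0^1\varphi=2(m-1)$.
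\end{proof}

Fixing the types of players $3,\dots,n$ in all possible ways, we get
\begin{equation}\label{eqn:slice}
\log|\IC(\T)|\le2(m-1)(r_1+r_2)\,r_3\cdots r_n\le4(m-1)V/r_2 .
\end{equation}
In one case the exact maximum is easy to find.

\begin{proposition}\label{prop:sort}
If $n=2$ and one player is single-crossing after relabelling the outcomes, then $|\IC(\T)|\le P_m$. This applies whenever $r_2=2$.
\end{proposition}

\begin{proof}
Write $g$ as a matrix whose rows are covectors of the single-crossing player, so that they are weakly increasing. Sort every column. Order statistics are monotone, so the rows remain weakly increasing and the result is order-preserving. By Lemma \ref{lem:basic}(ii), the sorted matrix determines $g$. A generic player with two types $t,t'$ becomes single-crossing when the outcomes are ordered by $t'-t$.
\end{proof}

The next lemma handles a player who has far more types than the others.

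\begin{lemma}\label{lem:thin}
Let $k\in[r_1]$. Suppose that $\log|\IC(S\times\T^2\times\dots\times\T^n)|\le B$ for every $S\subseteq\T^1$ of size $k$. Then
\[
\log|\IC(\T)|\le2B+(m-1)\frac V{r_1}\log\frac{4r_1}k .
\]
\end{lemma}

\begin{proof}
Let $g$ be uniform in $\IC(\T)$, and sample $R\subseteq\T^1$ with $\theta=k/r_1$. The set $R$ is covered by $\lceil|R|/k\rceil$ sets of size $k$, and $\E\lceil|R|/k\rceil\le2$. So, given $R$, the restriction of $g$ to $R\times\T^2\times\dots\times\T^n$ has conditional entropy at most $2B$. Now apply Lemma \ref{lem:sample} to each of the $V/r_1$ lines of the first player.
\end{proof}

Let $X$ be uniform in $\T$. The \emph{influence} $I_i(g)$ is the probability that $g(X)$ changes when $X_i$ is replaced by a uniformly random different type.

\begin{lemma}\label{lem:inf}
Every $g\in\IC(\T)$ satisfies $\sum_iI_i(g)^2\le4m^3$.
\end{lemma}

\begin{proof}
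Fix $i$, and let $\mu_t\in\R^m$ be the distribution of $g(X)$ given $X_i=t$. For types $t\ne t'$, the coordinates of $t'-t$ are distinct. Let $\rho(a)\in[m]$ be the rank of the $a$-th coordinate in increasing order. By \eqref{eqn:wmon}, for every profile $y$ of the other players,
\[
\mathbf 1[g(t,y)\ne g(t',y)]\le\rho(g(t',y))-\rho(g(t,y)).
\]
The average of the right side over $y$ is $\langle\rho,\mu_{t'}-\mu_t\rangle\le m^{3/2}\|\mu_{t'}-\mu_t\|_2$. Averaging over $t\ne t'$ and using the Cauchy--Schwarz inequality, we get
\[
I_i(g)^2\le m^3\,\frac{2r_i}{r_i-1}\sum_a\Var\big(\Pr[g(X)=a\mid X_i]\big).
\]
The spaces of mean-zero functions of $X_i$, for different $i$, are orthogonal. Bessel's inequality thus gives $\sum_i\Var(\Pr[g(X)=a\mid X_i])\le\Pr[g(X)=a]$. Sum over $a$ and use $r_i/(r_i-1)\le2$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
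The main step is the following bound.

\begin{proposition}\label{prop:key}
There is a constant $K$, depending only on $m$ and bounded by a polynomial in $m$, such that $\log|\IC(\T)|\le KV/\sigma$ for every generic $\T$.
\end{proposition}

\begin{proof}
In this proof, $O(\cdot)$ hides a factor that is polynomial in $m$ and independent of $n$, $\T$ and $K$. We use induction on $n$. If $\sigma\le10r_2$, then \eqref{eqn:slice} gives the bound for any $K\ge40m$. This covers all $n\le100$. So assume $\sigma>10r_2$.

Let $g$ be uniform in $\IC(\T)$ and put $I_l=\E I_l(g)$. By Lemma \ref{lem:inf} and Jensen's inequality, $\sum_lI_l^2\le4m^3$. We will cut $\T$ into two-player slices and show that $g$ is constant on the central part of most slices. We then show that these constant values have little entropy.

\smallskip
\emph{Step 1: choosing two players.}
The $r_j$ are weakly decreasing, so $\sum_{j\text{ even}}r_j^2\ge\sigma^2/2$. Let $J$ be the set of even $j$ with $r_j^2\ge\sigma^2/(2n)$. Then
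\[
\sum_{j\in J}r_j^2\ge\sigma^2/4,\qquad\sum_{j\in J}(I_{j-1}+I_j)^2\le8m^3 .
\]
Hence some $j\in J$ has $(I_{j-1}+I_j)^2\le32m^3r_j^2/\sigma^2$. Put $i=j-1$ and $\eta=r_j/\sigma$. Then
\begin{equation}\label{eqn:eta}
I_i+I_j=O(\eta),\qquad n^{-1/2}=O(\eta).
\end{equation}
Let $Y$ be the product of the type spaces of the other $n'=n-2$ players.

Put $\delta=1/(8m^2)$. Call a type $t\in\T^l$ \emph{central} if $|U_{ab}(t)|\ge\delta r_l$ for all $a\ne b$. At most $m^2\delta r_l=r_l/8$ types are not central. So the set $Z\subseteq\T^i\times\T^j$ of pairs of central types has $|Z|\ge\frac34r_ir_j$. For $y\in Y$, define the label $\lambda(y)$ to be $b$ if $g(z,y)=b$ for all $z\in Z$. If there is no such $b$, put $\lambda(y)=*$.

\smallskip
\emph{Step 2: few labels are $*$, and neighbouring labels usually agree.}
Suppose $\lambda(y)=*$, and let $b$ be any outcome. There is $(t,u)\in Z$ with $a:=g(t,u,y)\ne b$. By Lemma \ref{lem:basic}(i), each $t'\in U_{ab}(t)$ has $a':=g(t',u,y)\ne b$. By the same lemma, each $u'\in U_{a'b}(u)$ then has $g(t',u',y)\ne b$. So $g\ne b$ on at least a fraction $\delta^2$ of the slice $\T^i\times\T^j\times\{y\}$.

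As $b$ was arbitrary, two independent uniform points of this slice have different outcomes with probability at least $\delta^2$. One can pass between these points by resampling coordinate $i$ and then coordinate $j$. Averaging over $g$ and a uniform $y\in Y$, we find
\begin{equation}\label{eqn:star}
\Pr[\lambda(y)=*]\le\delta^{-2}(I_i+I_j)=O(\eta).
\end{equation}

Obtain $y'$ from $y$ by choosing one of the $n'$ players uniformly and giving her a uniformly random different type. The transition probabilities satisfy $\pi(y,y')\le1/n'$, and $y'$ is uniform when $y$ is. If $\lambda(y)$ and $\lambda(y')$ are different outcomes, then $g(z,y)\ne g(z,y')$ for all $z\in Z$. Therefore
\begin{equation}\label{eqn:stable}
\Pr[\lambda(y)\ne\lambda(y')]\le2\Pr[\lambda(y)=*]+\frac4{3n'}\sum_{l\ne i,j}I_l=O(\eta).
\end{equation}
Here we used $\sum_{l\ne i,j}I_l\le\sqrt{4m^3n'}$ and \eqref{eqn:eta}.

\smallskip
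\emph{Step 3: a large majority of neighbours determines a label.}
Call $y$ \emph{typical} if, for all $a\ne b$,
\[
\frac1{n'}\sum_{l\ne i,j}\frac{|U_{ab}(y_l)|-1}{r_l-1}\ge\frac14 .
\]
For uniform $y$, the summands are independent, lie in $[0,1]$ and have mean $1/2$. By Hoeffding's inequality, $y$ fails to be typical with probability at most $m^2e^{-n'/8}$.

For an outcome $b$, put $f_b(y)=\sum_{y'}\pi(y,y')\mathbf 1[\lambda(y')=b]$. We claim that
\begin{equation}\label{eqn:majority}
y\text{ typical and }f_b(y)>3/4\quad\Longrightarrow\quad\lambda(y)=b .
\end{equation}
Indeed, if $\lambda(y)\ne b$, then $g(z,y)=a\ne b$ for some $z\in Z$. With probability at least $1/4$, the chosen player $l$ receives a type in $U_{ab}(y_l)$. In that case $g(z,y')\ne b$ by Lemma \ref{lem:basic}(i), and so $\lambda(y')\ne b$.

\smallskip
\emph{Step 4: the entropy of the labels.}
Let $R\subseteq Y$ be independent of $g$ and contain each point independently with probability $q=1/\sqrt{n'}$. Put
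\[
\hat f_b(y)=q^{-1}\sum_{y'\in R}\pi(y,y')\mathbf 1[\lambda(y')=b].
\]
For fixed $g$ and $y$, this is a sum of independent variables in $[0,q]$. It has mean $f_b(y)$ and variance at most $q$. By Bernstein's inequality, $|\hat f_b(y)-f_b(y)|\ge1/16$ with probability at most $2e^{-c_0/q}$, where $c_0>0$ is absolute. Call $(g,R,y)$ \emph{good} if $y$ is typical and all $m$ of these errors are less than $1/16$. The probability $\beta$ that it is not good is $O(1/n)$.

From $R$ and $\lambda|_R$, we guess that $\lambda(y)=b$ if $b$ is the unique outcome with $\hat f_b(y)>13/16$. Otherwise we make no guess. On the good event, \eqref{eqn:majority} shows that only $\lambda(y)$ can pass this threshold. It does pass if $\lambda(y)\ne*$ and $f_{\lambda(y)}(y)\ge7/8$. So a wrong guess has probability at most $\beta$. By \eqref{eqn:star}, \eqref{eqn:stable} and Markov's inequality, a wrong or missing guess has probability at most
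\[
\beta+\Pr[\lambda(y)=*]+8\Pr[\lambda(y)\ne\lambda(y')]=O(\eta).
\]

For fixed $y$, let $W_y$ be the indicator of a wrong guess. Then
\[
H(\lambda(y)\mid R,\ \lambda|_R)\le H(W_y)+\Pr[\text{the guess at $y$ is wrong or missing}]\,\log(m+1).
\]
An indicator with mean $p$ has entropy at most $2\sqrt p$. So the average of $H(W_y)$ over $y$ is at most $2\sqrt\beta=O(\eta)$. Since $R$ is independent of $\lambda$,
\[
H(\lambda)\le q|Y|\log(m+1)+\sum_yH(\lambda(y)\mid R,\ \lambda|_R)=O(\eta|Y|).
\]

\smallskip
\emph{Step 5: conclusion.}
Given $\lambda$, the restriction of $g$ to $Z\times\{y\}$ is known unless $\lambda(y)=*$. In that case it has at most $e^{4mr_i}$ possible values, by Proposition \ref{prop:two}. Using \eqref{eqn:star} and $\eta|Y|r_i=V/\sigma$, we get
\[
H(g|_{Z\times Y})\le AV/\sigma\qquad\text{with }A=O(1).
\]
For each of the at most $r_ir_j/4$ pairs $z\notin Z$, we have $g(z,\cdot)\in\IC(Y)$. Let $\sigma_Y$ be the analogue of $\sigma$ for $Y$. Then $\sigma_Y^2\ge\sigma^2-2r_2^2\ge\sigma^2/4$. By induction,
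\[
\log|\IC(\T)|=H(g)\le\frac{AV}\sigma+\frac{r_ir_j}4\cdot\frac{2K|Y|}\sigma=\Big(A+\frac K2\Big)\frac V\sigma .
\]
So $K=\max(2A,40m)$ works.
\end{proof}

We now deduce Theorem \ref{thm:main}. Its first inequality is Lemma \ref{lem:box}. For the second, give prohibitive prices to all outcomes except $1$ and $2$. On two outcomes every generic player is single-crossing, so Lemma \ref{lem:sc} gives $P_2$ IC outcome functions.

For the third inequality, suppose first that $r_1\le\sigma$. Then $\Phi\ge(V/\sigma)\log2$, and Proposition \ref{prop:key} suffices. If $r_1>\sigma$, apply Lemma \ref{lem:thin} with $k=\lceil\sigma\rceil$. Since $r_2\le k\le2\sigma$, Proposition \ref{prop:key} lets us take $B=2KV/r_1$. Hence
\[
\log|\IC(\T)|\le\frac V{r_1}\Big(4K+m\log\frac{4r_1}\sigma\Big)\le(6K+3m)\Phi ,
\]
where we used $\log(1+r_1/\sigma)\ge\log2$. \qed

\subsection{Proof of Theorem \ref{thm:all}}
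The first bound is \eqref{eqn:slice}. For the second, let $a_1\ge\dots\ge a_{n+1}$ be the numbers $r_1,\dots,r_n,m-1$ in decreasing order, and put
\[
\Psi=a_2\cdots a_{n+1}\log(1+a_1/a_2).
\]
In Lemma \ref{lem:box} we have $s\le a_2\sqrt n$. By concavity of the logarithm, $\log P_m\ge\Psi/(6\sqrt n)$. It remains to show that $\log|\IC(\T)|\le15\Psi$.

If $m-1\le r_2$, then $(a_1,a_2)=(r_1,r_2)$. Lemma \ref{lem:thin} with $k=r_2$, together with \eqref{eqn:slice}, gives
\[
\log|\IC(\T)|\le(m-1)\frac V{r_1}\Big(8+\log\frac{4r_1}{r_2}\Big)\le15\Psi .
\]
If $m-1>r_2$, then $a_1$ and $a_2$ are $r_1$ and $m-1$ in some order. Now \eqref{eqn:menu} gives
\[
\log|\IC(\T)|\le a_3\cdots a_{n+1}\log\binom{a_1+a_2}{a_2}
\le a_2\cdots a_{n+1}\big(1+\log(1+a_1/a_2)\big)\le3\Psi .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:counter}(i)}
In a single-crossing grid with side $s$, a band of $s$ consecutive levels meets only a fraction $O(1/\sqrt n)$ of the lines. We assemble many such grids and shift their bands, so that each line meets at most one band.

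Put $s=r/k$ and $L=m-2k^n$, so that $m/2\le L<s$. Each player has the types $(a,x)\in\Z_k\times[s]$, and we call $a$ the \emph{class} of the type. A profile is then a pair $(\alpha,\mathbf x)\in\Z_k^n\times[s]^n$. There are $L$ \emph{shared} outcomes, with heights $1,\dots,L$. Each $\alpha\in\Z_k^n$ also owns two \emph{private} outcomes, with heights $0$ and $L+1$. This gives $m$ outcomes in all.

The values $hx$, for types $x\in[s]$ and heights $h\in\{0,\dots,L+1\}$, are single-crossing. For each weakly increasing map from types to heights, fix strict prices as in Lemma \ref{lem:sc}. Let $\Gamma$ exceed $(L+1)s$ and the absolute values of all these prices. The type $(a,x)$ of player $i$ values an outcome of height $h$ at $hx$ if it is shared, or if it is owned by some $\alpha$ with $\alpha_i=a$. She values all other outcomes at $-4\Gamma$.

For an integer $u$, define \emph{bands} of levels in $[s]^n$ by
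\[
B_j=\{u+2sj,\dots,u+2sj+L\},\qquad0\le j<k .
\]
By (A), some levels $w+1,\dots,w+sk$ contain at least $\frac23s^n$ points. Let $u$ run through the $2s$ values $w+2-2s,\dots,w+1$. Since $k\ge2$, each of these levels lies in a band for exactly $L+1$ values of $u$. We may therefore fix $u$ so that the bands contain at least $(L+1)s^{n-1}/3$ points in total.

For each $\alpha$, mark the levels of the band $B_j$ with $j\equiv\sum_i\alpha_i\pmod k$. Choose any map $F_\alpha:[s]^n\to\{0,\dots,L+1\}$ given by (B) with $q=1$. Let $g(\alpha,\mathbf x)$ be the outcome of height $F_\alpha(\mathbf x)$ that is shared or owned by $\alpha$. Each band is used by $k^{n-1}$ vectors $\alpha$. So the number of free binary choices in $g$ is at least
\[
k^{n-1}(L+1)s^{n-1}/3\ge mr^{n-1}/6 .
\]

We claim that every such $g$ is strictly IC. A line of player $i$ consists of $k$ segments, one for each class. They all run through the same $s$ consecutive levels, and their marked bands are different. Consecutive bands are separated by at least $s$ levels, so at most one segment meets its own band. Call this segment \emph{active}. On every other segment, $g$ is a constant private outcome.

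If there is an active segment, offer its $L+2$ outcomes at the strict prices fixed above. For every other segment, offer its private outcome at the price $-2\Gamma$. Give all remaining outcomes prohibitive prices. An offered shared outcome gives every type a utility in $(-2\Gamma,2\Gamma)$. An offered private outcome of another class gives at most $-2\Gamma$. A type in an inactive segment gets at least $2\Gamma$ from her own outcome, so she strictly prefers it. A type in the active segment gets more than $-2\Gamma$ from each of its $L+2$ outcomes, and strictly prefers the one prescribed by $g$. This proves the claim.

By Lemma \ref{lem:perturb}, some generic $\T$ has $\log|\IC(\T)|\ge(\log2)mr^{n-1}/6\ge mr^{n-1}/9$. On the other hand, \eqref{eqn:PmP2} and the two-outcome case of Theorem \ref{thm:main} give $\log P_m\le C_2mr^{n-1}/\sqrt{n-1}$. The last assertion follows. \qed

\subsection{Proof of Theorem \ref{thm:counter}(ii)}
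The bound on $P_m$ follows from \eqref{eqn:PmP2} and $P_2=\binom{r_1+r_2}{r_1}$.

A single-crossing space arranges the outcomes on a path, with one staircase boundary for each of its $m-1$ edges. We arrange them on a cycle and obtain $m$ staircases. Price differences around a cycle must sum to zero. We first show that this constraint costs little when the cycle is long.

Write $m=2L\ge4$ and identify the outcomes with $\Z_m$. A \emph{staircase} is an order-preserving map $F:[s]^2\to\{0,1\}$. There are $Q=\binom{2s}s$ staircases. For a line $\ell$ of $[s]^2$, let $h_\ell(F)$ be the number of zeros of $F$ on $\ell$. Let $\Omega$ be the set of tuples $(F_e)_{e\in\Z_m}$ of staircases such that
\begin{equation}\label{eqn:balanced}
\Big|\sum_{e\in\Z_m}(-1)^eh_\ell(F_e)\Big|<L\qquad\text{for all $2s$ lines }\ell .
\end{equation}

\begin{lemma}\label{lem:balanced}
Let $\varepsilon>0$. If $L$ is large in terms of $\varepsilon$, and $s$ is large in terms of $L$ and $\varepsilon$, then $|\Omega|\ge2^{(2m-\varepsilon)s}$.
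\end{lemma}

\begin{proof}
For a uniform staircase, let $h_1\ge\dots\ge h_s$ be the numbers of zeros on the lines in one direction. Put $h_0=s$ and $h_{s+1}=0$. The differences $h_{j-1}-h_j$ form a uniform weak composition of $s$ into $s+1$ parts. Each part is at least $d$ with probability $\binom{2s-d}s/\binom{2s}s\le2^{-d}$, so its variance is at most $3$.

Take $L$ independent uniform staircases, and let $X_j$ be the average of their values $h_j-\E h_j$. Then $X_0=0$ and $\E|X_j-X_{j-1}|\le\sqrt{3/L}$. For $u\in[0,1)$, form the integers $\lfloor X_j+u\rfloor-\lfloor X_{j-1}+u\rfloor$ for $j\in[s]$. Doing this in both directions gives a \emph{signature} in $\Z^{2s}$.

For real $x$ and $x'$, the average of $|\lfloor x+u\rfloor-\lfloor x'+u\rfloor|$ over $u$ equals $|x-x'|$. So we can fix $u$ such that the signature has expected $\ell^1$-norm at most $2s\sqrt{3/L}$. Put $\gamma=4\sqrt{3/L}$, and assume $\gamma<1$. At least half of all $L$-tuples have a signature of norm at most $\gamma s$. The number of such signatures is at most
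\[
\gamma^{-\gamma s}\sum_{v\in\Z^{2s}}\gamma^{\|v\|_1}
=\gamma^{-\gamma s}\Big(\frac{1+\gamma}{1-\gamma}\Big)^{2s},
\]
which is at most $2^{\varepsilon s/2}$ for large $L$.

If two $L$-tuples have the same signature, their values of $X_j$ differ by less than $1$ on every line. Placing one tuple at the even indices and the other at the odd indices then gives an element of $\Omega$. By the Cauchy--Schwarz inequality, $|\Omega|\ge(Q^L/2)^2\,2^{-\varepsilon s/2}$. The lemma follows from $Q\ge4^s/(2s+1)$.
\end{proof}

Fix $L$ and $s$ as in the lemma.

\smallskip
\emph{Step 1: a graph that carries many staircases.}
Let $A$ and $B$ be the sets of nonnegative integer vectors indexed by $\Z_m$ with coordinate sums $k+1$ and $k$ respectively. Since $|B|/|A|=(k+1)/(k+m)$, we can fix $k$ with $m(|A|-|B|)\le\varepsilon(|A|+|B|)$. Join $\beta\in B$ to $\beta+\mathbf u_e\in A$ by an edge with label $e$, where $\mathbf u_e$ is the $e$-th unit vector.

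An \emph{$N$-fold cover} of this graph replaces every vertex by $N$ copies, and every edge by a perfect matching between the copies of its ends. The new edges keep the label. Each vertex over $B$ meets exactly one edge of each label, and each vertex over $A$ meets at most one. A \emph{decoration} assigns an element of $\Omega$ to each vertex, so that the two ends of an edge with label $e$ have the same $e$-th staircase. It thereby assigns a staircase to each edge.

Let $N$ be a multiple of $|\Omega|$, and choose the matchings independently and uniformly. Consider the assignments that use all elements of $\Omega$ equally often on the copies of each vertex. The central multinomial coefficient is the largest, so their number is at least
\[
\big(|\Omega|^N(N+1)^{-|\Omega|}\big)^{|A|+|B|}.
\]
Fix such an assignment and a base edge with label $e$. Each staircase $F$ occurs in position $e$ the same number $N_F$ of times over both ends. So the matching respects the assignment with probability $\prod_FN_F!/N!\ge Q^{-N}$. There are $m|B|$ base edges. Hence, for some cover, at least a fraction $Q^{-Nm|B|}$ of these assignments are decorations. Fix this cover.

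The staircases on the edges determine a decoration except in the $Nm(|A|-|B|)$ positions where a vertex lacks an edge of some label. So the number $M$ of assignments of staircases to edges that come from decorations satisfies
\[
M\ge\big(|\Omega|^N(N+1)^{-|\Omega|}\big)^{|A|+|B|}\,Q^{-Nm|A|}.
\]
Put $r_1=sN|A|$ and $r_2=sN|B|$. Using $Q\le4^s$, we get for large $N$
\begin{equation}\label{eqn:M}
\log_2M\ge(2m-\varepsilon)(r_1+r_2)-2mr_1-O(\log N)\ge(m-3\varepsilon)(r_1+r_2).
\end{equation}

\smallskip
\emph{Step 2: realizing the edges as ties.}
For an outcome $a$, an \emph{$a$-component} is a connected component of the spanning subgraph of the cover formed by the edges with labels $a-1$ and $a$. For each $a$ and each $a$-component $D$, choose $\xi(a,D)\in(0,1/2)$. Choose these numbers so that, together with $1$, they are linearly independent over $\mathbb Q$. For a vertex $v$ over $\alpha\in A\cup B$, with $a$-component $D_a(v)$, define $w^v\in\R^m$ by
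\[
w^v_a=\xi(a,D_a(v))-\sum_{e\notin\{a-1,a\}}\alpha_e .
\]
Let $v$ lie over $\alpha\in A$ and $v'$ over $\beta\in B$, and put $\Delta=w^v-w^{v'}$.

Suppose that $v$ and $v'$ are joined by an edge with label $e$. Then $\Delta_e=\Delta_{e+1}=0$, and all other coordinates of $\Delta$ are less than $-1/2$.

We claim that otherwise the coordinates of $\Delta$ are distinct. Suppose $\Delta_a=\Delta_b$ with $a\ne b$. By linear independence, $v$ and $v'$ share both their $a$-component and their $b$-component. So $\alpha-\beta$ is supported on $\{a-1,a\}\cap\{b-1,b\}$, a set with at most one element. Its coordinate sum is $1$, so it is a unit vector. A simple path from $v'$ to $v$ in the $a$-component has odd length $2d+1$ and alternates between two labels $f$ and $f'$. Thus $\alpha-\beta=(d+1)\mathbf u_f-d\,\mathbf u_{f'}$. This forces $d=0$, so $v$ and $v'$ are adjacent, as required.

\smallskip
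\emph{Step 3: the type space.}
Let $\chi\in\R^m$ be the indicator vector of the odd outcomes, and let $\tau>0$ be small. For $v$ over $A$, $v'$ over $B$ and $x,y\in[s]$, define the types
\[
(v,x):\ w^v+\tau x\chi\quad\text{for player 1},\qquad
(v',y):\ -w^{v'}+\tau y\chi\quad\text{for player 2}.
\]
The players have $r_1$ and $r_2$ types. Given a decoration, define $g((v,x),(v',y))$ as follows. If $v$ and $v'$ are not adjacent, it is the unique maximizer of $\Delta$. If they are joined by an edge with label $e$ and staircase $F$, it is the odd member of $\{e,e+1\}$ when $F(x,y)=1$, and the even member when $F(x,y)=0$. This gives $M$ different outcome functions.

We check that they are strictly IC. Fix a type $(v',y)$ of player 2, and let $(F_e)$ be the tuple at $v'$. Let $h_e$ be the number of zeros of $F_e(\cdot,y)$, and put
\[
S=\sum_e(-1)^eh_e,\qquad d_e=h_e+\frac12-(-1)^e\frac Sm .
\]
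By \eqref{eqn:balanced}, $h_e<d_e<h_e+1$. Also $\sum_e(-1)^ed_e=0$, so there is $p\in\R^m$ with $p_{e+1}-p_e=(-1)^ed_e$ for all $e\in\Z_m$. In other words, under $p$ the odd member of $\{e,e+1\}$ costs $d_e$ more than the even member.

Offer player 1 the prices $w^{v'}+\tau p$. The utility vector of the type $(v,x)$ is $\Delta+\tau(x\chi-p)$. For small $\tau$, her best outcomes are among the maximizers of $\Delta$. If $v$ and $v'$ are not adjacent, there is only one. If they are joined by an edge with label $e$, she strictly prefers the odd outcome when $x>d_e$, and the even outcome otherwise. Since $x>d_e$ exactly when $F_e(x,y)=1$, her unique best outcome is the one prescribed by $g$.

The same argument applies to player 2. Against $(v,x)$, use the tuple at $v$, the lines $F_e(x,\cdot)$, and prices of the form $-w^v+\tau p$. Only finitely many conditions are imposed on $\tau$, so one value works for all decorations. Lemma \ref{lem:perturb} and \eqref{eqn:M} complete the proof, after replacing $\varepsilon$ by $\varepsilon/3$. \qed

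\subsection{Proof of Corollary \ref{cor:am}}
Such a type space is generic, and $\AM(\T)$ is nonempty. By Theorem \ref{thm:main}, it suffices to bound $|\AM(\T)|$ by a polynomial in $r$. The equations
\[
\sum_i\alpha_i(t^i_a-t^i_b)=z_a-z_b\qquad(t\in\T,\ a\ne b)
\]
define at most $m^2r^n$ hyperplanes in the space $\R^{n+m}$ of pairs $(\alpha,z)$. Their arrangement has polynomially many faces. On each face, the set of maximizers at every profile is constant.

It remains to bound the number of ways to break ties. Fix $(\alpha,z)$ with all $\alpha_i>0$, and suppose that $d$ types of player $i$ occur in tied profiles. Choose one tie equation for each of these types, and solve it for one entry of that type. The $d$ chosen entries then lie in the field generated by $\alpha$, $z$ and the remaining entries. Comparing transcendence degrees gives $d\le n+m$. So at most $(n+m)^n$ profiles are tied, and each face contributes at most $m^{(n+m)^n}$ affine maximizers. \qed

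\section{Summary}\label{sec:summary}

For a fixed number of outcomes, the number of IC outcome functions on a generic finite type space is polynomially related to the Dedekind number of the underlying grid. With many outcomes, the geometry of the types matters more. It can raise the logarithm of the count above the single-crossing value by a factor of order $\sqrt n$, and by no more.

We have not determined the sharp constants, and two questions about them seem natural. First, for which $m$ does $|\IC(\T)|\le P_m$ hold for all generic two-player type spaces? It holds for $m=2$ and fails for large even $m$, and we do not know the answer for $m=3$. Second, let $\kappa(m)$ be the least exponent such that $|\IC(\T)|\le P_m^{\kappa(m)}$ for all generic type spaces with $m$ outcomes and any number of players. Theorem \ref{thm:main} bounds $\kappa(m)$ by a polynomial, while Theorem \ref{thm:counter}(i) gives $\kappa(m)=\Omega(\sqrt{\log m/\log\log m})$. What is its true rate of growth?

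\end{document}
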